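# Physical Multicast Topology Inference from End-to-End Loss on Independent Bursty Links

Claude

*Autonomous unpublished manuscript*

Abstract—**End-to-end loss is known to reveal the logical topology of a multicast tree, which omits the routers at which the tree does not branch. We show that bursty loss can reveal these routers too, in a model with independent stationary links and constant link delays. (i) Let each link be a finite-state on–off process that regenerates after every loss burst, and that either has memory in its good periods or is a two-state Markov chain. Then end-to-end loss determines the physical tree and the on–off law of every link, up to order along unbranched chains. (ii) For a nonparametric class of links with a minimum time between recoveries and short-burst rates comparable to $b$, an explicit algorithm recovers the physical tree from $((\log \ell)/b)^{O(\log \ell)}\log m$ independent probe trains. Here $m$ is the number of receivers, $\ell$ bounds the length of an unbranched chain, and each receiver gets a whole train with probability bounded below. (iii) For large $\ell$ and $b\le 1/(6\ell)$, the exponent is optimal up to a constant factor.**

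Keywords: End-to-End Measurement, Identifiability, Multicast, Network Tomography, Physical Topology, Temporal Dependence.

## I. Introduction

### A. Motivation.

Duffield, Horowitz, Lo Presti and Towsley [9] showed how to infer the logical topology of a multicast tree from the losses seen by its receivers. A logical link stands for a chain of physical links. Their methods do not say how long the chain is, or whether its loss comes from one bad link or from several mediocre ones. They state that they are unable to identify the physical topology, and they close with the problem of relating the inferred trees to actual routers.

In their Bernoulli model this cannot be done. Two links in series with transmission probabilities $\alpha$ and $\alpha'$ behave exactly like one link with probability $\alpha\alpha'$. The same obstacle confronts any method that summarizes a link by one unknown additive number.

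Measured loss, however, is bursty [17]. In [9] temporal dependence is a violation of the model that can slow convergence. We use it as the source of the missing information. For broad classes of bursty links, a series of two links is not equivalent to any single link of the class. The loss process of a path can then be factored, and its factors counted.

### B. Contribution.

Throughout, links are independent and stationary, and they preserve the spacing of probes. We obtain three results.

*(i) Identifiability.* In Section III we prove a factorization theorem for finite-state regenerative links with any unknown number of states. The loss process of a path determines the on–off law of each link with memory, and the law of the product of the remaining links. If those remaining links are two-state Markov chains, they are determined individually as well. No genericity is assumed, and links may be identical.

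For such links the physical tree is identifiable, even at arbitrarily low probing rates. If in addition different links have different laws, links can be matched across routes that are measured separately.

*(ii) An Explicit Classifier.* In Section IV we drop the finite-state and regenerative assumptions. We assume instead that a link cannot recover twice in quick succession, and that all links have comparable rates of short bursts. We construct an additive metric, estimable from end-to-end loss, in which *every physical link has length close to one*. Grouping in this metric recovers the physical tree, and we give an explicit bound on the number of independent probe trains needed.

*(iii) A Lower Bound.* In Section V we show that the exponent in this bound has the right order. In particular, there is a class of paths with at most $\ell$ links and bounded end-to-end loss for which the hop count takes $\ell^{\Theta(\log \ell)}$ trains to determine.

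Section VI discusses the scope of the model. All proofs are in Section VII.

### C. Other Related Work.

Loss inference on a known logical tree was developed in [6]. The grouping approach of [9] was extended and quantified through additive metrics in [4], [12]. Bowden and Veitch [5] proved identifiability under certain spatial dependences. All of these concern the logical tree. Berkolaiko et al. [3] characterize the networks recoverable from additive path data. One of their necessary conditions excludes precisely the unbranched routers sought here.

The closest model is that of Arya, Duffield and Veitch [1], who infer temporal loss characteristics of the links of a known logical tree. Baccelli, Kauffmann and Veitch [2] recover per-hop parameters of a parametric queueing path, but from delay. We know of no earlier identification of the physical tree from loss alone.

Several of our tools have precedents elsewhere:

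- Inference about the sources of a pooled renewal process goes back to Cox and Smith [7]. Our processes are multiplied rather than pooled, so bursts conceal one another, and their durations must be recovered as well.
- The closure of memoryless links under products is a basic property of Kingman's regenerative phenomena [11]. Our use of zero sets is in the spirit of Ritt [14].
- Photon antibunching microscopy also counts sources that cannot fire twice at once [15].
- Polynomial approximation and moment matching are the standard tools of support size estimation [13], [16].
- The classifier of Theorem 3 follows the method of Dembo and Peres [8].

## II. Physical Loss Trees

### A. Tree Model.

A *physical tree* is a finite rooted tree. Its root is the source, and its leaves form the set $R$ of $m$ receivers. Nodes may have a single child. Trees related by an isomorphism that fixes the root and each receiver are regarded as equal.

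A *chain* is a maximal downward path whose interior nodes each have one child. Thus chains are the logical links of [9]. For $U\subseteq R$, let $P(U)$ be the set of links on the paths from the root to $U$.

### B. Loss Model.

Each link $e$ carries a stationary, right-continuous process $Z_e(t)\in\{0,1\}$ with finitely many jumps in bounded intervals, and a number $\alpha_e\in(0,1]$. A probe sent at time $t$ that reaches $e$ is lost if $Z_e(t)=0$. Otherwise it is transmitted with probability $\alpha_e$. The processes $Z_e$ and all these coin tosses are independent. Constant delays are absorbed by shifting the $Z_e$ in time. The case $Z_e\equiv1$ is the model of [9].

Maximal intervals on which $Z_e=0$ are *bursts*, and those on which $Z_e=1$ are *good periods*. The end of a burst is a *recovery*. The *loss law* is the family of joint distributions of the receivers' observations, over all finite sets of probe times.

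*Definition 1:* A link is **regenerative** if $Z$ is the indicator that a stationary, irreducible, finite continuous-time Markov chain lies in a nonempty proper set $\mathcal G$ of states, and every entry to $\mathcal G$ has the same distribution $\beta$. In terms of the generator $Q$ and the complement $\mathcal B$ of $\mathcal G$, this means $Q_{\mathcal{BG}}=x\beta$ for some column vector $x$.

For such a link, the pairs $(G,B)$ formed by the lengths of a good period and of the next burst are i.i.d. The link is **memoryless** if $G$ is exponential and independent of $B$. Otherwise it **has memory**. A **Gilbert link** [10] is a two-state chain, and is memoryless. A regenerative link is **admissible** if it has memory or is a Gilbert link.

For example, an alternating renewal process with phase-type periods and non-exponential $G$ has memory. So does the indicator that an $M/PH/1/K$ queue is not full, for $K\ge2$. Indeed, the hazard rate of $G$ equals the arrival rate at time $0$ and is smaller afterwards.

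Our second class is nonparametric. The unit of time is chosen below the minimum spacing of recoveries.

*Definition 2:* Let $0<b\le1$ and $\kappa\ge1$. A link is **$(b,\kappa)$-refractory** if:

(R1) consecutive recoveries are more than $1$ apart;

(R2) for $0<s<1$, bursts with length in $ds$ occur at rate at most $b\,ds$, and those among them that are followed by a good period longer than $1$ occur at rate at least $(b/\kappa)\,ds$;

(R3) $\mathsf P[Z=1\text{ on }[0,1]]\ge1/2$.

No Markov or renewal structure is required here.

## III. Deterministic Reconstruction of Physical Trees

### A. Grouping with Nearly Unit Lengths.

Give each link a length $\omega_e$. Let $s(r,r')$ be the total length of the links common to the paths to $r$ and $r'$, where $r=r'$ is allowed. The Physical Tree algorithm (PT) of Figure 1 takes an estimate $\hat s$ of this function.

```
PT: call Attach(R, root, 0).

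Attach(U, v, d):
1. d' := min { ŝ(r,r') : r, r' in U };
2. hang from v a path of round(d' − d) links, ending at v';
3. if U = {r} then label v' by r and return;
4. join r, r' in U whenever ŝ(r,r') > d' + 1/2;
5. if this graph on U is connected then stop with failure;
6. foreach connected component U' do Attach(U', v', d').
```
Fig. 1. Physical Tree Algorithm (PT).

*Proposition 1:* Suppose every chain has at most $\ell$ links, $|\omega_e-1|\le1/(8\ell)$ for every $e$, and $|\hat s-s|\le1/8$ on all pairs. Then PT returns the physical tree.

The difficulty is to obtain such lengths from loss. For admissible links we do so by factorization.

### B. Factorization of a Path.

*Theorem 1:* Let two paths of regenerative links have the same loss law. Then:

(i) the product of the $\alpha_e$ is the same on both paths;

(ii) the links with memory on the two paths can be paired so that paired processes $Z_e$ have the same law;

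(iii) the product of the $Z_e$ over the memoryless links has the same law on both paths. If all memoryless links on both paths are Gilbert links, these too can be paired as in (ii).

It suffices that the loss laws agree for almost all probe schedules whose successive gaps lie in a fixed set of positive Lebesgue measure.

Part (iii) cannot be extended to all memoryless links. Each of them can be represented with a single good state, so a product of two is again one memoryless link. Also, the order of the links on a path never affects its loss law.

### C. Identifiability of Trees and Networks.

*Theorem 2:* Let two physical trees with admissible links have the same loss law. Then the trees are equal. On each chain they have the same multiset of laws of the $Z_e$, and the same product of the $\alpha_e$.

In particular, the burst loss rates $\mathsf P[Z_e(0)=0]$ of the individual links of each chain are determined.

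The law of a link can also serve as its name across different routes. Consider a directed network with fixed simple routes between hosts. Following [3], call a router *trivial* if its in-degree and out-degree are both one. Call it *separable* if the sources and the destinations of the routes through it can be partitioned into nonempty sets $S_1,S_2$ and $R_1,R_2$, with no route through it going from $S_1$ to $R_2$ or from $S_2$ to $R_1$.

*Corollary 1:* Consider networks with admissible links whose processes $Z_e$ have pairwise different laws.

(i) The loss laws of the individual routes, measured separately, determine which links lie on which routes.

(ii) Restrict further to networks in which every ordered pair of hosts has a route that avoids the other hosts, any two routes have connected or empty intersection, every link is used, and no nontrivial router is separable. Among these, the same data determine the entire directed graph, including its trivial routers.

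Neither part needs multicast or synchronization between routes.

## IV. Inference of the Physical Tree from Measured Loss

### A. Classification of Trees with Admissible Links.

*Theorem 3:* Let the gaps between probes be recorded, i.i.d. with a density, and independent of the network. There is a classifier such that, for every physical tree with admissible links, with probability $1$ its output is correct for all sufficiently large numbers of probes.

This classifier needs no loss threshold and no bound on the number of links or states. We make no claim about its efficiency. For refractory links we can give an explicit algorithm and an explicit rate.

### B. Classification of Trees with Refractory Links.

Suppose that all links are $(b,\kappa)$-refractory and that every chain has at most $\ell$ links, with $b,\kappa,\ell$ known. Set
$$k=\lceil4\kappa\log(24\ell)\rceil,\qquad \rho=\frac{b}{8k^2}.\tag{1}$$
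A *train* consists of probes at the times $i/(4k)$, $i=0,\dots,4k$. Let $I$ be the set of the $2k$ odd indices, and split it into sets $I_1,I_2$ of size $k$.

For $T\subseteq I$, let $A_e(T)$ be the probability that link $e$ would transmit every probe outside $T$. Let $A_U(T)$ be the probability that every probe outside $T$ reaches every receiver in $U$. By independence,
$$\log A_U=\sum_{e\in P(U)}\log A_e.\tag{2}$$
For a function $F$ on the subsets of $I$, put $\Delta_TF=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(S)$. Define the linear functional
$$\mathcal H(F)=-\sum_{\substack{T\subseteq I\\ T\cap I_1\ne\emptyset,\ T\cap I_2\ne\emptyset}}\frac{\Delta_TF}{(|T|-1)!\,\rho^{|T|}}.\tag{3}$$

*Proposition 2:* For every $(b,\kappa)$-refractory link and every $\alpha_e$, the length $\omega_e=\mathcal H(\log A_e)$ satisfies $|\omega_e-1|\le1/(8\ell)$.

The idea is as follows. A link recovers at most once during a train. Apart from its Bernoulli factor, $A_e(T)$ is therefore proportional to $1+\sum_{i\in T}\rho_{e,i}$ for some numbers $\rho_{e,i}$ comparable to $\rho$. Differences of $\log A_e$ approximately recover products of these numbers. The functional $\mathcal H$ combines them into
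$$\Big(1-\prod_{i\in I_1}(1-\rho_{e,i}/\rho)\Big)\Big(1-\prod_{i\in I_2}(1-\rho_{e,i}/\rho)\Big),$$
which is exponentially close to $1$ whatever the link may be.

Let $\hat A_U(T)$ be the empirical frequencies from $n$ trains. The *Hop Count classifier* (HC) applies PT to
$$\hat s(r,r')=\mathcal H\big(\log\hat A_{\{r\}}+\log\hat A_{\{r'\}}-\log\hat A_{\{r,r'\}}\big).\tag{4}$$
It reports failure if one of these frequencies is zero.

*Theorem 4:* Let all links be $(b,\kappa)$-refractory, and let every chain have at most $\ell$ links. Suppose that the trains are independent, and that each receiver gets a whole train with probability at least $p$. If
$$n\ \ge\ \frac{7000}{p^2}\left(\frac{24k^2}{b}\right)^{4k}\log\frac{2\cdot4^km^2}{\delta},\tag{5}$$
then HC returns the physical tree with probability at least $1-\delta$. It uses $O(m^2(nk+9^k)+m^3)$ arithmetic operations.

The bound does not depend on the branching ratios, and it depends on the depth only through $p$.

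## V. Misclassification and Experiment Duration

The bound (5) grows faster than any power of $\ell$. This is unavoidable, even for a single path and even if the path is observed continuously.

*Theorem 5:* There is an absolute constant $C$ with the following property. Let $\ell\ge8$, $0<b\le1/(6\ell)$ and $k_0=\lfloor\log_8\ell\rfloor$. There are two paths of $(b,3)$-refractory links, with $\ell$ and $\ell-1$ links and all $\alpha_e=1$, such that:

(i) each path is free of bursts on $[0,1]$ with probability at least $2/3$;

(ii) any test that observes $\prod_eZ_e$ on $n$ prescribed unit intervals, and is correct on each path with probability at least $3/4$, has
$$n\ \ge\ \tfrac12\,(Ck_0^4\,b)^{-k_0}.\tag{6}$$

This covers $n$ probes at prescribed times, and adaptive probing over a period of length $n$. It also covers $n$ independent trains, since the links we construct have finite range of dependence.

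Now take $m=1$, $\kappa=3$, $p=2/3$ and $\delta=1/4$. For large $\ell$ and $b\le1/(6\ell)$, Theorems 4 and 5 show that the least sufficient number of trains is
$$\exp\big(\Theta(\log\ell\cdot\log(1/b))\big).$$
For $b=1/(6\ell)$ this is $\ell^{\Theta(\log\ell)}$.

## VI. Summary and Conclusions

The restriction of loss tomography to logical topologies comes from the link model rather than from end-to-end measurement itself. For admissible links, the physical tree and the on–off laws of its links are identifiable, up to order within chains. For refractory links, the hop count is close to a linear functional of logarithms of observable probabilities. This gives a classifier whose exponent is optimal up to a constant factor in the range of Theorem 5.

The results have limits. A purely Bernoulli link inside a chain remains invisible. Our proofs need independence between links and constant delays. The delay assumption is natural when link states change slowly compared with delay variation. For a drop-tail queue it is an idealization, because the queue itself alters the spacing of probes. Finally, the constants in (5) are far too large for present use. Theorem 5 shows that a polynomial number of probes would require assumptions beyond Definition 2.

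## VII. Proofs of the Theorems

*Proof of Proposition 1:* Let $s(v)$ be the total length from the root to $v$. We argue by induction over the calls. In each call, $|d-s(v)|\le1/8$, and either $(U,v)=(R,\text{root})$ or $U$ is the set of receivers below one child of $v$.

Let $v'$ be the nearest common ancestor of $U$. The minimum of $s$ over pairs in $U$ is $s(v')$, so $|d'-s(v')|\le1/8$. The path from $v$ to $v'$ is a chain or is empty, so its length is within $1/8$ of its number of links. Hence $d'-d$ is within $3/8$ of that number, and line 2 is correct.

Receivers below different children of $v'$ have $\hat s\le d'+1/4$. Receivers below the same child have $\hat s\ge s(v')+7/8-1/8\ge d'+5/8$. Thus the components in line 6 correspond to the children of $v'$. ∎

The proof of Theorem 1 uses four lemmas and the following notation. For a regenerative link let $H=Q_{\mathcal{GG}}$ and $M(s)=[e^{Qs}]_{\mathcal{GG}}$. Let $u_0$ be the stationary row vector restricted to $\mathcal G$, and let $\mu>0$ be the rate of recoveries. Stationarity and the forward equation give
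$$u_0H=-\mu\beta,\qquad M'(s)=M(s)H+[e^{Qs}]_{\mathcal{GB}}\,x\beta.\tag{7}$$

For a finite union $A$ of closed intervals, let $\Phi(A)=\mathsf P[Z=1\text{ on }A]>0$. This is a product that starts with $u_0$, has a factor $e^{Hl}$ for each interval of length $l$ and $M(s)$ for each gap of length $s$, and ends with $\mathbf 1$. For a memoryless link, opening a gap inside an interval of $A$ multiplies $\Phi(A)$ by a factor that depends only on the length of the gap.

For $\varphi=(l_2,s_2,l_3)\in[0,\infty)^3$ put
$$v(\varphi)=e^{Hl_2}M(s_2)e^{Hl_3}\mathbf 1,\qquad g(t,\varphi)=\beta e^{Ht}v(\varphi),\qquad q(t,\varphi)=u_0e^{Ht}v(\varphi).$$
The functions $g$ and $q$ are positive and extend to entire functions. They depend on $t$ and $l_2$ only through $t+l_2$. Moreover $\partial_tq=-\mu g$, and $g(t,0)=\bar G(t):=\mathsf P[G>t]$.

*Lemma 1:* (i) The function $\Gamma(l,s,t)=\beta e^{Hl}M(s)e^{Ht}\mathbf 1$ determines the law of $Z$.

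(ii) The link is memoryless if and only if $g(t,\varphi)=\vartheta(t)g(0,\varphi)$ for some function $\vartheta$ and all $t,\varphi$.

(iii) If $q(0,\cdot)$ is a constant multiple of $g(0,\cdot)$, the link is memoryless.

*Proof of Lemma 1:* (i) By (7),
$$(\partial_s-\partial_t)\Gamma=h(l,s)\bar G(t),\qquad\text{where } h(l,s)=\beta e^{Hl}[e^{Qs}]_{\mathcal{GB}}\,x.$$
Starting from a recovery at time $0$, $h(l,s)$ is the density of a recovery at $l+s$ jointly with the event $G>l$. Let $f_l(s)$ be the corresponding density for the first recovery. Regeneration gives $h(l,\cdot)=f_l+f_l*h(0,\cdot)$. Taking Laplace transforms in $s$,
$$\mathsf E[e^{-\theta(G+B)};\,G>l]=e^{-\theta l}\,\frac{\hat h(l,\theta)}{1+\hat h(0,\theta)},\qquad\theta>0.\tag{8}$$
This determines the law of $(G,B)$, and hence that of $Z$.

(ii) A memoryless link satisfies the identity with $\vartheta=\bar G$. Conversely, taking $s_2=0$ in the identity gives $\bar G(t+l)=\bar G(t)\bar G(l)$ and $\vartheta(t)=\bar G(t)=e^{-\lambda t}$. Then $h(l,s)=e^{-\lambda l}h(0,s)$, so the right side of (8) is $e^{-(\lambda+\theta)l}$ times a function of $\theta$. Differentiating in $l$ shows that $\mathsf E[e^{-\theta B}\mid G=l]$ does not depend on $l$.

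(iii) Shifting $l_2$ gives $q=\gamma g$ for all $t$ and $\varphi$, with $\gamma>0$. Hence $\partial_tg=-(\mu/\gamma)g$, and (ii) applies. ∎

Next we examine very short bursts. The analytic vector function $s\mapsto Q_{\mathcal{GB}}e^{Q_{\mathcal{BB}}s}x$ is nonnegative and not identically zero. Write its leading term at $0$ as $ys^d/d!$, with $y\ge0$ and $y\ne0$. We call $d$ the *order* of the link. Decomposing at the first burst,
$$M(\varepsilon)-e^{H\varepsilon}=\iint_{\substack{a,s\ge0\\a+s\le\varepsilon}}e^{Ha}Q_{\mathcal{GB}}e^{Q_{\mathcal{BB}}s}x\beta M(\varepsilon-a-s)\,da\,ds=\frac{\varepsilon^{d+2}}{(d+2)!}N+O(\varepsilon^{d+3}),\tag{9}$$
where $N=y\beta$.

Put $\nu(t)=\beta e^{Ht}y$ and $c=\nu(0)\ge0$. By irreducibility, every good state can be reached from the support of $\beta$ without leaving $\mathcal G$. So $\nu(t)>0$ for $t>0$. Since $N^2=cN$, we have $e^{zN}=\mathrm{Id}+w_c(z)N$, where $w_c(z)=(e^{cz}-1)/c$ and $w_0(z)=z$.

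For $\Theta=(l_0,s_1,l_1,t,\varphi)\in[0,\infty)^7$, set $u=u_0e^{Hl_0}M(s_1)e^{Hl_1}$ and $v=v(\varphi)$. Define
$$D(z_1,z_2)=ue^{z_1N}e^{Ht}e^{z_2N}v=C_0+C_1w_c(z_1)+C_2w_c(z_2)+C_3w_c(z_1)w_c(z_2),$$
where
$$C_0=ue^{Ht}v,\quad C_1=(uy)\,g(t,\varphi),\quad C_2=(ue^{Ht}y)\,g(0,\varphi),\quad C_3=(uy)\,\nu(t)\,g(0,\varphi).\tag{10}$$
These coefficients are entire in $\Theta$. All entries of $u$ are positive, so $uy>0$.

*Lemma 2:* Suppose $\prod_e Z_e$ has the same law on two paths of regenerative links, and some link has memory. Let $d$ be the least order of a link with memory on either path. Let $J$ and $\tilde J$ be the sets of links with memory of order $d$ on the two paths. For each $\Theta\in(0,\infty)^7$ there is an affine function $L$ such that
$$\prod_{e\in J}D_e=e^{L}\prod_{e\in\tilde J}D_e\quad\text{on }\mathbb C^2.\tag{11}$$

*Proof of Lemma 2:* Let $A$ consist of three intervals of lengths $l_0$, $l_1+t+l_2$ and $l_3$, separated by gaps $s_1$ and $s_2$. Choose $n\ge2$ points $t_1<\dots<t_n$ inside the middle interval. For small $\varepsilon$ and $T\subseteq\{1,\dots,n\}$, form $A_T$ by removing the intervals $(t_i,t_i+\varepsilon)$, $i\in T$.

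Take the full $n$-fold difference of $T\mapsto\sum_e\log\Phi_e(A_T)$. It is the same on both paths. Memoryless links contribute zero, because their terms are affine in the indicator of $T$.

For any other link, put $\eta=\varepsilon^{d+2}/(d+2)!$ and write $M(\varepsilon)=e^{H\varepsilon}+\eta N_\varepsilon$. By (9), $N_\varepsilon$ tends to $N$ if the link has order $d$, and to $0$ otherwise. Let $F_\varepsilon(\zeta)$ be the matrix product for $\Phi$ with the factor $e^{H\varepsilon}+\zeta_iN_\varepsilon$ at the $i$th small interval. Then $\Phi(A_T)=F_\varepsilon(\eta\mathbf 1_T)$, and the link contributes
$$\eta^n\int_{[0,1]^n}(\partial_1\cdots\partial_n\log F_\varepsilon)(\eta\xi)\,d\xi.$$
Divide by $\eta^n$ and let $\varepsilon\to0$. Links of order above $d$ drop out. A link of order $d$ gives $\partial_1\cdots\partial_n\log F_0(0)$, where $F_0$ has the factor $\mathrm{Id}+\zeta_iN$ inserted at $t_i$.

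Now let the first $n_1$ points tend to the position $l_1$ in the middle interval, and the other $n_2=n-n_1$ points to the position $l_1+t$. The limit of $F_0$ agrees with $D(\sum_{i\le n_1}\zeta_i,\sum_{i>n_1}\zeta_i)$ modulo the squares $\zeta_i^2$. So the link gives $\partial_{z_1}^{n_1}\partial_{z_2}^{n_2}\log D(0,0)$.

Hence all derivatives of order at least two of $\sum_J\log D_e-\sum_{\tilde J}\log D_e$ vanish at the origin. This proves (11) near the origin, and therefore everywhere. ∎

Call $D$ *nondegenerate* if $C_3\ne0$, $C_0C_3\ne C_1C_2$ and $cC_1\ne C_3$.

*Lemma 3:* (i) For a link with memory, $D$ is nondegenerate for almost every $\Theta$.

(ii) Suppose (11) holds and all its factors $D_e$ are nondegenerate. Then for each factor on either side, some factor on the other side has a proportional vector $(C_0,C_1,C_2,C_3)$.

*Proof of Lemma 3:* (i) We have $C_3>0$ for $t>0$. By analyticity it suffices to exclude the two identities.

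If $cC_1\equiv C_3$, then $c\,g(t,\varphi)=\nu(t)g(0,\varphi)$. This forces $c>0$ and contradicts Lemma 1(ii).

If $C_0C_3\equiv C_1C_2$, take $u=u_0$ and fix $t>0$. Then $\nu(t)q(t,\varphi)=(u_0e^{Ht}y)g(t,\varphi)$. So $q(0,\varphi)$ is a constant multiple of $g(0,\varphi)$ for $l_2\ge t$, and by analyticity for all $\varphi$. This contradicts Lemma 1(iii).

(ii) The equation $D=0$ reads $w_c(z_2)=\mathsf m(w_c(z_1))$ for an invertible Möbius map $\mathsf m$. The function $w_c$ is locally invertible and omits at most one complex value. So $D$ vanishes on the graph $z_2=\psi(z_1)$ of a holomorphic function on some disc, with $\psi'\ne0$. By (11), some factor $\tilde D$ on the other side vanishes on this whole graph. Thus
$$w_c\circ\psi=\mathsf m\circ w_c,\qquad w_{\tilde c}\circ\psi=\tilde{\mathsf m}\circ w_{\tilde c}.$$
The Schwarzian derivative $S$ satisfies $S(f\circ\psi)=((Sf)\circ\psi)\,\psi'^2+S\psi$. It vanishes on Möbius maps, and $Sw_c=-c^2/2$. Hence
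$$S\psi=\tfrac12c^2(\psi'^2-1)=\tfrac12\tilde c^{\,2}(\psi'^2-1).$$

Suppose $c\ne\tilde c$. Then $\psi(z)=\pm z+\text{const}$, and by symmetry we may assume $c>0$. In the variables $x_i=e^{cz_i}$,
$$c^2D=C_3x_1x_2+(cC_1-C_3)x_1+(cC_2-C_3)x_2+\text{const}.$$
This must vanish on $x_2=Kx_1$ or on $x_2=K/x_1$, for some $K\ne0$. The first case forces $C_3=0$, and the second forces $cC_1=C_3$. Both are excluded.

So $c=\tilde c$ and $\mathsf m=\tilde{\mathsf m}$, which is the asserted proportionality. ∎

*Lemma 4:* If two links with memory have proportional vectors (10) for every $\Theta\in[0,\infty)^7$, their processes $Z$ have the same law.

*Proof of Lemma 4:* Tildes denote the second link. Put $\chi(\varphi)=\tilde g(0,\varphi)/g(0,\varphi)$, so that $\chi(0)=1$. Equating the ratios $C_3/C_1$ for $t>0$ gives
$$\tilde g(t,\varphi)=\vartheta(t)\chi(\varphi)g(t,\varphi),\qquad\vartheta=\tilde\nu/\nu.$$
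Taking $\varphi=0$ shows that $\vartheta$ is the ratio of the two survival functions of $G$. Taking $\varphi=(l,0,0)$ then gives $\vartheta(t+l)=\vartheta(t)\vartheta(l)$. So $\vartheta(t)=e^{at}$ for some real $a$.

Now set $l_1=0$ and write $\Psi(l,s,t,\varphi)=u_0e^{Hl}M(s)e^{Ht}v(\varphi)$. Equating the ratios $C_0/C_1$ gives
$$\tilde\Psi=\gamma(l,s)\,e^{at}\chi(\varphi)\,\Psi,\qquad\text{where }\gamma=\tilde u\tilde y/(uy).\tag{12}$$
At $l=s=0$ this reads $\tilde q=\gamma_0e^{at}\chi q$, with $\gamma_0=\gamma(0,0)>0$. Differentiating at $t=0$,
$$a\gamma_0\,q(0,\varphi)=(\gamma_0\mu-\tilde\mu)\,g(0,\varphi).$$
By Lemma 1(iii), $a=0$, and therefore $\tilde\mu=\gamma_0\mu$. Also $\gamma(l,0)=\tilde q(l,0)/q(l,0)=\gamma_0$.

By (7), $(\partial_s-\partial_t)\Psi$ equals $g(t,\varphi)$ times a function of $(l,s)$. The same holds for the second link, with $\tilde g=\chi g$. Applying $\partial_s-\partial_t$ to (12) therefore shows that $(\partial_s\gamma)\Psi$ equals $g(t,\varphi)$ times a function of $(l,s)$.

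If $\partial_s\gamma\not\equiv0$, then on an open set of $(l,s)$ we have
$$\Psi(l,s,0,\varphi)=\Psi(l,s,0,0)\,g(0,\varphi)\quad\text{for all }\varphi.$$
By analyticity this holds at $l=s=0$, contradicting Lemma 1(iii). Hence $\gamma\equiv\gamma_0$.

Finally, $\partial_l\Psi(l,s,t,0)=-\mu\Gamma(l,s,t)$. So (12) gives $\tilde\mu\tilde\Gamma=\gamma_0\mu\Gamma$, that is, $\tilde\Gamma=\Gamma$. Lemma 1(i) completes the proof. ∎

*Proof of Theorem 1:* Let $\alpha=\prod_e\alpha_e$. The probability of receiving all of $n+1$ probes with gaps $s_1,\dots,s_n$ is
$$\alpha^{n+1}\prod_eu_{0,e}M_e(s_1)\cdots M_e(s_n)\mathbf 1.$$
These probabilities determine the loss law by inclusion–exclusion. They are analytic in the gaps, which justifies the last sentence of the theorem.

As $s_1\to0$, the ratio of the probabilities for $n=1$ and $n=0$ tends to $\alpha$. This proves (i), and shows that $\prod_eZ_e$ has the same law on both paths.

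(ii) Suppose some link has memory, and fix one of least order. By Lemmas 2 and 3, for almost every $\Theta$ its vector (10) is proportional to that of some link with memory on the other path. There are finitely many candidates, so one of them works on a set of positive measure. Proportionality is expressed by the entire identities $C_i\tilde C_j=C_j\tilde C_i$, so it holds for every $\Theta$. By Lemma 4 the two links have the same law.

Cancel their common positive factor $\Phi$ from the two products and repeat. This pairs all links with memory, and leaves the two memoryless products equal in law.

(iii) For a Gilbert link, $\mathsf P[Z(t)=1\mid Z(0)=1]=a+(1-a)e^{-\lambda t}$ with $0<a<1$ and $\lambda>0$. The complex zeros of this function are
$$\lambda^{-1}\Big(\log\frac{1-a}{a}+(2j+1)\pi i\Big),\qquad j\in\mathbb Z.$$
Take a zero of the product that has least positive imaginary part. On each path it is the zero with $j=0$ of a factor with largest $\lambda$, and it determines $(\lambda,a)$ for that factor. Cancel these two factors and repeat. ∎

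*Proof of Theorem 2:* The indicator that a probe reaches all of $U$ has the loss law of a single path made of the links $P(U)$. By Theorem 1, the multiset $\mathcal M(U)$ of their on–off laws is determined. The links common to the paths to $r$ and $r'$ have the multiset
$$\mathcal M(\{r\})+\mathcal M(\{r'\})-\mathcal M(\{r,r'\}).$$
Its size is $s(r,r')$ for $\omega\equiv1$, so Proposition 1 gives the tree. The multiset on a chain is the difference of the multisets for the paths from the root to its two ends. The same argument, with quotients, applies to the products of the $\alpha_e$. ∎

*Proof of Corollary 1:* Part (i) follows from Theorem 1, since each link is named by its law.

For (ii) we use [3, Theorem 2.1]. It applies to a weighted directed graph with routes as in (ii), in which every edge is used and no internal vertex is trivial or separable. It states that this weighted graph is determined by the lengths of the routes and the lengths of the common parts of routes that share a source or a destination.

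Suppress the trivial routers, and weight each resulting edge by its number of physical links. No loops or parallel edges arise, because routes are simple and have connected intersections. By (i), the required lengths are known. The cited theorem gives the weighted graph, and subdividing its edges gives the physical graph. ∎

*Proof of Theorem 3:* The gaps and outcomes form a stationary sequence. Choose indicators $f_1,f_2,\dots$ of cylinder events whose expectations determine its law, with $f_j$ depending on at most $j$ consecutive observations. Let $F$ be the vector of these expectations, with norm $\|F\|=\sum_j2^{-j}|F_j|$. Let $\hat F_n$ be the vector of sliding averages from $n$ probes, with the coordinates $j>n/2$ set to zero.

The joint state of the links at the probe times is a finite Markov chain with a positive transition matrix, so it mixes geometrically. Hence the $j$th average has variance $O(j/n)$, and $\mathsf E\|\hat F_n-F\|=O(n^{-1/2})$. By Markov's inequality and Borel–Cantelli, almost surely $\|\hat F_n-F\|\le n^{-1/4}$ for all large powers of two $n$.

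Fix a tree, the state spaces, and the positions of the nonzero parameters. The admissible parameters then form a $\sigma$-compact set, since having memory is an open condition by Lemma 1(ii). The vector $F$ is continuous in the parameters. So the possible vectors $F$ form a union of compact sets $K_1,K_2,\dots$, each associated with one tree.

Round $n$ down to a power of two. Output the tree of the first $K_i$ with $i\le n$ that lies within $n^{-1/4}$ of $\hat F_n$, or any tree if there is none. Eventually this selects the first $K_i$ that contains $F$, because the earlier sets are at positive distance from $F$. Its tree is the true one, by Theorem 2 and the analyticity in the gaps noted in the proof of Theorem 1. ∎

The proof of Proposition 2 rests on the following estimate.

*Lemma 5:* Let $\lambda\ge2$, and let $J$ be a set of $K$ indices. Suppose $\rho/\lambda\le\rho_i\le\rho$ for $i\in J$, and $4K\rho\le1/(2\lambda)$. Put $F(T)=\log(1+\sum_{i\in T}\rho_i)$ and
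$$\mathcal H_J=\sum_{\emptyset\ne T\subseteq J}\frac{\Delta_TF}{(|T|-1)!\,\rho^{|T|}}.$$
Then $|1-\mathcal H_J|\le e^{-K/(2\lambda)}$.

*Proof of Lemma 5:* Let $\theta_i=\rho_i/\rho$, and let the $V_i$ be independent and uniform on $[0,1]$. Writing each difference as the integral of a derivative gives
$$1-\mathcal H_J=\sum_{T\subseteq J}(-1)^{|T|}\prod_{i\in T}\theta_i\cdot\mathsf E\Big(1+\sum_{i\in T}V_i\rho_i\Big)^{-|T|}.\tag{13}$$
Let $\xi$ be the indicator vector of $T$, and let $\tau=\sum_i\xi_i$. By the binomial series, the expectation in (13) equals $\sum_{j\ge0}(-1)^jP_j(\xi)$, where
$$P_j(\xi)=\frac{\tau(\tau+1)\cdots(\tau+j-1)}{j!}\ \mathsf E\Big(\sum_i\xi_iV_i\rho_i\Big)^j.$$
The polynomial $P_j$ has degree at most $2j$. Its coefficients are nonnegative, and their sum is at most $\binom{K+j-1}{j}(K\rho)^j$.

Consider a monomial of $P_j$ whose set of variables is $Y$, so that $|Y|\le2j$. Its total weight in (13) has absolute value
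$$\Big|\sum_{T\supseteq Y}(-1)^{|T|}\prod_{i\in T}\theta_i\Big|=\prod_{i\in Y}\theta_i\prod_{i\notin Y}(1-\theta_i)\le(1-1/\lambda)^{K-|Y|}\le4^j(1-1/\lambda)^K.$$
Summing over the monomials and over $j$,
$$|1-\mathcal H_J|\le\Big(\frac{1-1/\lambda}{1-4K\rho}\Big)^K\le\Big(1-\frac1{2\lambda}\Big)^K\le e^{-K/(2\lambda)}.\qquad∎$$

*Proof of Proposition 2:* Put $\varepsilon=1/(4k)$, so that $\rho=2b\varepsilon^2$. Let $W$ be the probability that $Z=1$ at all probes of the train. For $i\in I$, let $W_i$ be the probability that $Z=0$ at probe $i$ only.

If $Z=1$ at every even probe and $Z=0$ at two odd probes, there are two recoveries in $[0,1]$, contrary to (R1). Hence
$$A_e(T)=\alpha_e^{4k+1-|T|}\Big(W+\sum_{i\in T}W_i\Big).\tag{14}$$

A burst of length $s$ covers probe $i$ and neither of its neighbors for a set of starting times of measure $\min(s,2\varepsilon-s)^+$. This function has integral $\varepsilon^2$, so (R2) gives $W_i\le b\varepsilon^2$.

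Conversely, suppose such a burst is followed by a good period longer than $1$. Then $Z=1$ at all later probes. By (R1) the preceding recovery occurred before time $0$, so $Z=1$ at all earlier probes too. At most one burst covers probe $i$, so (R2) gives $W_i\ge b\varepsilon^2/\kappa$.

By (R3), the numbers $\rho_i=W_i/W$ therefore lie in $[\rho/(2\kappa),\rho]$. By (14), $\log A_e$ differs from the function $F$ of Lemma 5 by an affine function of the indicator of $T$. The functional $\mathcal H$ annihilates such functions, so
$$\omega_e=\mathcal H_{I_1}+\mathcal H_{I_2}-\mathcal H_I.$$
Lemma 5 applies to all three terms with $\lambda=2\kappa$, since $8k\rho=b/k\le1/(4\kappa)$. By (1), $|\omega_e-1|\le3e^{-k/(4\kappa)}\le1/(8\ell)$. ∎

*Proof of Theorem 4:* By (2), replacing $\hat A$ with $A$ in (4) gives exactly $s(r,r')$ for the lengths of Proposition 2. From (3),
$$|\mathcal H(F)|\le(1+2/\rho)^{2k}\max|F|\le(3/\rho)^{2k}\max|F|.$$
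Put $\eta=(\rho/3)^{2k}/24$. If $|\hat A_U(T)/A_U(T)-1|\le\eta/2$ for all $T$ and all $|U|\le2$, then each logarithm in (4) is within $\eta$ of its true value. In that case $|\hat s-s|\le1/8$, and Proposition 1 applies.

For $|U|\le2$, (2) gives $A_U(T)\ge A_U(\emptyset)\ge p^2$. By the multiplicative Chernoff bound, each of the at most $4^km^2$ conditions fails with probability at most $2\exp(-np^2\eta^2/12)$. Since $3/\rho=24k^2/b$ and $12\cdot24^2<7000$, (5) bounds the total by $\delta$.

For each $U$, tabulating the loss patterns takes $O(nk)$ operations. Forming all the $\hat A_U(T)$ and the sum (3) takes $O(3^{2k})$. PT takes $O(m^3)$. ∎

*Proof of Theorem 5:* *The links.* For $r\in[b/2,b]$ we use Matérn's hard-core construction. Take a Poisson process of rate $r$, and keep each point that has no other point within distance $3$. At each kept point start a burst whose length is uniform on $(0,1)$, independently of everything else.

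Good periods then exceed $2$, and bursts with length in $ds$ occur at rate $re^{-6r}ds$. Since $b\le1/48$, we have $b/3\le re^{-6r}\le b$. A path of at most $\ell$ such links has a burst meeting $[0,1]$ with probability at most $2\ell b\le1/3$. So the links are $(b,3)$-refractory, and (i) holds.

*The rates.* Lagrange interpolation gives $f(0)=\sum_{i=0}^{k_0}a_if(k_0+i)$ for all polynomials $f$ of degree at most $k_0$, where
$$a_i=(-1)^i\binom{2k_0}{k_0}\binom{k_0}{i}\frac{k_0}{k_0+i}=(-1)^i\binom{k_0+i-1}{i}\binom{2k_0}{k_0-i}.$$
The $a_i$ are integers, with $\sum a_i=1$ and $\sum|a_i|\le8^{k_0}\le\ell$.

For each $i$, take $|a_i|$ links of rate $b(k_0+i)/(2k_0)$. Put them on the first path if $a_i>0$ and on the second if $a_i<0$. Add equally many links of rate $b$ to both paths, so that they have $\ell$ and $\ell-1$ links. The sums $\sum_er_e^j$ then agree on the two paths for $1\le j\le k_0$. Let $\Lambda\le1/6$ be the common total rate.

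*The coupling.* Generate either path from one Poisson process of rate $\Lambda$, giving each point the color $e$ independently with probability $r_e/\Lambda$. Call a maximal run of points with successive gaps at most $3$ a *cluster*. Which points of a cluster are kept depends only on its partition into color classes. Use the same points and burst lengths for both paths, and couple the two partitions optimally and independently in each cluster.

Consider a cluster of $s$ points. Put $\theta=b/\Lambda$ and $p_j=\sum_e(r_e/\Lambda)^j\le\theta^{j-1}$. Every block of a partition $\sigma$ is monochromatic with probability $\prod_{S\in\sigma}p_{|S|}$. By Möbius inversion, the color partition equals $\sigma'$ with probability
$$\sum_{\sigma\ge\sigma'}\mathrm{M\ddot ob}(\sigma',\sigma)\prod_{S\in\sigma}p_{|S|}.$$
We use four facts about partitions $\sigma$ with $s-j$ blocks.

- There are at most $s^{2j}$ of them, since each is determined by a forest with $j$ edges.
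- We have $\sum_{\sigma'\le\sigma}|\mathrm{M\ddot ob}(\sigma',\sigma)|\le\prod_{S\in\sigma}|S|^{|S|}\le s^{2j}$. Indeed, splitting a block $S$ into $i$ parts has weight $(i-1)!$, and $S$ has at most $|S|^{|S|}$ ordered partitions.
- The product $\prod_{S\in\sigma}p_{|S|}$ lies in $[0,\theta^j]$.
- This product is the same for both paths unless some block has more than $k_0$ points, in which case $j\ge k_0$.

So the total variation distance between the two partition laws is zero for $s\le k_0$. For larger $s$ it is at most
$$\min\Big\{1,\ \tfrac12\sum_{j\ge k_0}(s^4\theta)^j\Big\}\le(2s^4\theta)^{k_0}.$$

The cluster of a typical point has size $s$ with probability at most $s(3\Lambda)^{s-1}$. The two path processes can differ on $[t,t+1]$ only if some point of $[t-1,t+1]$ lies in a cluster where the coupling fails. The expected number of such points is at most
$$2\Lambda\sum_{s>k_0}s(3\Lambda)^{s-1}\Big(\frac{2s^4b}{\Lambda}\Big)^{k_0}\le(6b)^{k_0}\,2^{k_0+1}\sum_{s\ge1}s^{4k_0+1}2^{-s}\le(Ck_0^4b)^{k_0},$$
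where we used $3\Lambda\le1/2$.

The laws of the observations on $n$ prescribed unit intervals are therefore within $n(Ck_0^4b)^{k_0}$ in total variation. A test that is correct with probability $3/4$ on each path needs this distance to be at least $1/2$, which gives (6). ∎
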